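# Estimating the Alternative from Censored P-values: A Phase Transition in Covariate Adaptive Family-wise Error Rate Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genome-wide association studies usually control the family-wise error rate (FWER), and functional annotations can be used to weight their tests. The procedure of Zhou, Zhang and Chen (2021) learns the weights from the indicators that the $m$ p-values fall below a level $\gamma$. Its validity was proved with the shape of the alternative density held fixed, whereas in practice the shape is estimated from the same indicators. We ask whether this matters. In a correctly specified model with Gaussian covariates, we find a phase transition at signal fraction $m^{-1/4}$. Above it, the procedure matches the oracle. Between $m^{-1/2}$ and $m^{-1/4}$, its FWER at nominal level $\alpha$ tends to $(1-e^{-\alpha}+\gamma)/2$, and with probability tending to one half it makes no true discovery. In the critical window we obtain the exact limit, a normal mixture of Mittag-Leffler functions. With three uniform covariates, control fails even under the complete null. No method that learns its cutoffs from these indicators can match the oracle below $m^{-1/4}$, but one additional indicator per p-value suffices down to the exponent $-1/2$.

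## 1 Introduction

When many hypotheses are tested and a single false claim is costly, the usual error measure is the FWER. The Bonferroni method controls it by dividing the level $\alpha$ equally among the $m$ hypotheses. If a covariate indicates which hypotheses are more likely to be false, an unequal division yields more discoveries. The best division depends on how the covariate affects the chance of a signal and on how the p-values of the signals are distributed. Both are unknown in applications.

Weighted testing has a long history. Spjøtvoll (1972), Genovese et al. (2006) and Roeder and Wasserman (2009) studied weights derived from prior information. Boca and Leek (2018) and Li and Barber (2019) estimated null probabilities from p-values censored as in Storey (2002). Durand (2019) obtained asymptotically optimal data-driven weights for a fixed number of groups. Finite-sample guarantees with learned weights are available through cross-weighting (Ignatiadis and Huber, 2021) and leave-one-out constructions (Zhao and Zhou, 2024).

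Zhou et al. (2021) proposed weights that use both unknowns. They model the probability of a signal by a logistic function $q(x)$, and the alternative density by $kp^{k-1}$. The weights are proportional to $[q(x_i)/\{1-q(x_i)\}]^{1/(1-k)}$. Their theorem gives asymptotic FWER control for each fixed $k$. Their simulations and their UK Biobank analysis estimate $k$ jointly with the regression coefficients. We call this version the *joint-fit procedure*. To our knowledge, the effect of estimating $k$ has not been studied.

To see why it can matter, note that the censored data satisfy
$$
\mathbb P(p_i\le\gamma\mid x_i)=\gamma+(\gamma^k-\gamma)q(x_i). \tag{1}
$$
When signals are rare, $q$ is nearly an exponential function, and the factor $\gamma^k-\gamma$ is nearly absorbed by the intercept. Only the curvature of the link distinguishes a few strong signals from many weak ones. If noise hides this curvature, the likelihood prefers many weak signals about half of the time. Then $\hat k$ is close to one, and the exponent $1/(1-\hat k)$ moves all the weight to a single hypothesis. The weights are normalized over the p-values above $\gamma$ only, so this hypothesis is in effect tested at level $\gamma$.

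The ingredients of this mechanism have precedents. Deb et al. (2022) proved that a logistic link makes the two-group model identifiable. The fragility of identification through a link is familiar for presence-only data (Ward et al., 2009; Hastie and Fithian, 2013). Ramdas et al. (2019) guard against a dominant weight by adding the largest weight to the normalizing sum. The concentration of exponential weights on a few terms is the freezing transition of the random energy model (Derrida, 1981; Bovier et al., 2002). Our likelihood expansion is a boundary argument of the kind in Self and Liang (1987). The contributions of this paper are the following.

- We derive the limiting FWER of the joint-fit procedure when the signal fraction is of order $\rho_m$. Control at every level holds if and only if $m\rho_m^4\log m\to\infty$. We also show that the procedure can fail under the complete null with all its tuning constants fixed.
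- We show that it matches the oracle if and only if $m\rho_m^4\to\infty$, and that no procedure based on the same indicators improves this threshold. A second censoring level removes the obstruction.

Table 1 summarizes the results for Gaussian covariates.

**Table 1.** Limiting behavior when $\rho_m=m^{-a}$.

| Procedure | Range | FWER | True discoveries |
|---|---|---|---|
| Joint fit | $0<a<1/4$ | $1-e^{-\alpha}$ | as many as the oracle |
| Joint fit | $1/4<a<1/2$ | $(1-e^{-\alpha}+\gamma)/2$ | none with probability $1/2$ |
| Two levels | $0<a<1/2$ | $1-e^{-\alpha}$ | as many as the oracle |

## 2 Methodology

### 2.1 The setup

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and set $L=(2\log m)^{1/2}$. The letter $c$ stands for positive constants. "With high probability" means with probability tending to one as $m\to\infty$. The dimension $d$ and the numbers $\alpha,\gamma\in(0,1)$ are fixed.

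The triples $(x_i,H_i,p_i)$ are i.i.d., with $x_i\in\mathbb R^d$ and $H_i=1$ for a false null. Given $(x_i,H_i)$, the p-value is uniform if $H_i=0$ and has a fixed distribution function $F_1$ if $H_i=1$. We assume $\gamma<F_1(\gamma)<1$ and define $k_0\in(0,1)$ by $F_1(\gamma)=\gamma^{k_0}$. Let
$$
q_i=\mathbb P(H_i=1\mid x_i),\qquad b_i=\mathbb I(p_i\le\gamma),\qquad y_i=1-b_i .
$$
Denote the numbers of false and true rejections by $V$ and $S$, so that $\mathrm{FWER}=\mathbb P(V\ge1)$. This probability averages over $\{(x_i,H_i)\}$. Any lower bound on it therefore also holds for some fixed configuration of covariates and true nulls.

We write the logistic model as
$$
q(x;\eta)=\rho\,g(x;\eta),\qquad g(x;\eta)=\frac{e^{\theta^\top x}}{1-\rho+\rho e^{\theta^\top x}},\qquad \eta=(\rho,\theta).
$$
Here $\rho$ is the signal probability at $x=0$, and the slope $\theta$ ranges over a fixed closed ball $\Theta$.

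A *censored procedure* rejects when $p_i\le t_i\wedge\gamma$, where the cutoffs $t_i\ge0$ are measurable with respect to $\mathcal F=\sigma\{(x_j,y_jp_j):j\le m\}$. It is a *one-bit procedure* if the cutoffs depend only on $\{(x_j,b_j):j\le m\}$.

### 2.2 The joint-fit procedure

Put $\Delta(k)=\gamma^k-\gamma$ and fix $\underline k\in(0,k_0)$. For a compact set $\mathcal B\subset(0,1)\times\Theta$, let $(\hat\eta,\hat k)$ be any measurable maximizer over $\mathcal B\times[\underline k,1]$ of the log-likelihood of (1),
$$
\ell=\sum_{i=1}^m\Big[b_i\log\{\gamma+\Delta(k)q(x_i;\eta)\}+y_i\log\{1-\gamma-\Delta(k)q(x_i;\eta)\}\Big]. \tag{2}
$$
Zhou et al. (2021) use $k\in(0,1)$. We close the range so that a maximizer exists, and we make no rejection if $\hat k=1$. The limits of the FWER below do not depend on $\underline k$.

Let $\hat\pi_i=[\{1-q(x_i;\hat\eta)\}\vee\varepsilon_1]\wedge\varepsilon_2$ and $\hat o_i=(1-\hat\pi_i)/\hat\pi_i$. The cutoffs are
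$$
\hat t_i=\Big(\frac{\hat k\,\hat o_i}{\tilde\tau\vee\varepsilon}\Big)^{1/(1-\hat k)},\qquad
\tilde\tau=\hat k\Big\{\sum_{j=1}^m\frac{y_j\,\hat o_j^{1/(1-\hat k)}}{\alpha(1-\gamma)}\Big\}^{1-\hat k}.
$$
We call $\varepsilon,\varepsilon_1,\varepsilon_2$ the *safeguards*. They are *inactive* if no $\hat\pi_i$ is winsorized, $\hat k\min_i\hat o_i>\varepsilon$, and some $y_j=1$. In that case $\tilde\tau>\varepsilon$ and $\hat t_i=t_i(\hat\vartheta)$, where
$$
t_i(\vartheta)=\frac{\alpha(1-\gamma)e^{\vartheta^\top x_i}}{\sum_{j}y_je^{\vartheta^\top x_j}},\qquad \hat\vartheta=\frac{\hat\theta}{1-\hat k}. \tag{3}
$$

### 2.3 A procedure with two censoring levels

The p-values above $\gamma$ are never rejected, so they need not be hidden from the fit. We split them at $\gamma^{1/2}$ and use the identity
$$
\gamma^k-\gamma=(\gamma^{k/2}+\gamma^{1/2})(\gamma^{k/2}-\gamma^{1/2}).
$$

**Algorithm 1.**

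1. Take $\hat\theta$ from (2), and discard $\hat k$.
2. Compute $D(u)=m^{-1}\sum_i\mathbb I(p_i\le u)-u$ at $u=\gamma$ and $u=\gamma^{1/2}$.
3. Let $\tilde k$ minimize $|D(\gamma)-(\gamma^{k/2}+\gamma^{1/2})D(\gamma^{1/2})|$ over $0\le k\le1-(\log m)^{-1/3}$.
4. Reject the $i$th hypothesis if $p_i\le t_i\{\hat\theta/(1-\tilde k)\}\wedge\gamma$.

## 3 Asymptotic FWER

We first express the FWER in terms of the cutoffs. Define
$$
a_i=b_i(t_i\wedge\gamma)/\gamma,\qquad Q=\prod_{i=1}^m(1-a_i).
$$

**Proposition 1.** *Every censored procedure satisfies*
$$
Q\le\mathbb P(V=0\mid\mathcal F)\le Q+\gamma^{-1}\max_iq_i .
$$

To find the limit of $Q$, we make the following assumptions.

**Assumption 1.** We have $x_i\sim N(0,I_d)$ and $q_i=q(x_i;\rho_m,\theta_0)$, where $\theta_0\ne0$ is an interior point of $\Theta$.

**Assumption 2.** For some $\delta>0$, $m^{-1/2+\delta}\le\rho_m\le m^{-\delta}$.

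With $d=1$ and a normal shift alternative, this is the basic simulation design of Zhou et al. (2021), with a signal density that decreases in $m$. The likelihood (2) is correctly specified whether or not $F_1$ is a beta distribution.

**Assumption 3.** We have $\mathcal B=[m^{-1},1-m^{-1}]\times\Theta$, the constant $\varepsilon_1<1$ is fixed, and $\varepsilon\vee(1-\varepsilon_2)\le m^{-1/2}$.

Assumption 3 lets the procedure follow a sparse truth. With a fixed $\varepsilon_2$, every $\hat\pi_i$ would eventually equal $\varepsilon_2$ and the covariates would be ignored. Theorem 2 treats fixed safeguards and a fixed $\mathcal B$.

Let $s=\|\theta_0\|^2$ and
$$
I_m=m\rho_m^4\,\frac{\Delta(k_0)^2}{\gamma(1-\gamma)}\,e^{7s}(e^s-1-s).
$$

**Proposition 2.** *Under Assumptions 1–3, with high probability $\hat k<1$ and the safeguards are inactive. Moreover, $\hat\theta-\theta_0=O_{\mathbb P}(m^{-1/2}\rho_m^{-1})$ and*
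$$
\frac{\Delta(k_0)}{\Delta(\hat k)}=\max\Big\{\frac{\Delta(k_0)}{\Delta(\underline k)},\;1+\frac{Z_m+o_{\mathbb P}(1)}{\sqrt{I_m}}\Big\}, \tag{4}
$$
*where $Z_m$ converges in distribution to $N(0,1)$.*

Thus the slope is estimated consistently throughout the range of Assumption 2, while $\hat k$ is consistent only if $m\rho_m^4\to\infty$. If $m\rho_m^4\to0$, the limit law of $\hat k$ puts mass one half at $\underline k$ and one half at $1$.

Let $E_\nu(z)=\sum_{j\ge0}z^j/\Gamma(1+\nu j)$ be the Mittag-Leffler function. Define
$$
\Psi_\alpha(\nu)=1-E_\nu\Big\{-\frac{\alpha^\nu}{\Gamma(2-\nu)}\Big(\frac{\gamma}{1-\gamma}\Big)^{1-\nu}\Big\}\quad(0<\nu\le1),\qquad \Psi_\alpha(0)=\gamma .
$$
Note that $\Psi_\alpha(1)=1-e^{-\alpha}$.

**Theorem 1.** *Suppose Assumptions 1–3 hold and*
$$
\kappa_m:=\frac{\Delta(k_0)\,(2I_m\log m)^{1/2}}{\|\theta_0\|\,\gamma\log(1/\gamma)}\to\kappa\in[0,\infty].
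$$
*Then the joint-fit procedure satisfies*
$$
\mathrm{FWER}\to\Phi(\kappa)(1-e^{-\alpha})+\int_\kappa^\infty\Psi_\alpha(\kappa/z)\varphi(z)\,dz. \tag{5}
$$
*The limit is $1-e^{-\alpha}$ if $\kappa=\infty$, and $(1-e^{-\alpha}+\gamma)/2$ if $\kappa=0$. Whether or not $\kappa_m$ converges, $\limsup\mathrm{FWER}\le\alpha$ holds for every $\alpha\in(0,1)$ if and only if $m\rho_m^4\log m\to\infty$.*

The result is governed by the ratio $\hat\nu=L/\|\hat\vartheta\|$. When $\hat\nu>1$, the weight is spread over many hypotheses and the denominator in (3) obeys a law of large numbers. When $\hat\nu<1$, a few hypotheses carry almost all the weight and the denominator stays random. The error rate is then $\Psi_\alpha(\hat\nu)$, which is of order $\alpha^{\hat\nu}$ for small $\alpha$. By (4), $\hat\nu$ is close to $\kappa/Z_m$ when $Z_m>0$.

**Example 1.** Take $m=9\times10^6$, as in the UK Biobank analysis of Zhou et al. (2021), together with $\gamma=1/2$, $k_0=1/4$ and $\|\theta_0\|=1/2$. Then $I_m=1$ at $\rho_m\approx0.033$, and $\kappa_m=1$ at $\rho_m\approx0.010$. The formulas therefore place the transition at about one percent of signals. For $\alpha=0.05$, the limit (5) is $0.049$ at $\kappa=\infty$ and $0.274$ at $\kappa=0$.

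The failure is not specific to Gaussian covariates or to Assumption 3.

**Theorem 2.** *Let $x_i$ be uniform on $[-1,1]^d$ with $d\ge3$, and let $\mathcal B,\varepsilon,\varepsilon_1,\varepsilon_2$ be fixed. Suppose $\mathcal B$ contains a point $\eta_*=(\rho_*,\theta_*)$ such that $\theta_*$ has no zero coordinate and, throughout the cube,*
$$
\varepsilon_1<1-q(x;\eta_*)<\varepsilon_2,\qquad \frac{q(x;\eta_*)}{1-q(x;\eta_*)}>\varepsilon .
$$
*Then the joint-fit procedure has the following properties.*

*(i) If $q_i=m^{-a}q(x_i;\eta_*)$ with $1/d<a<1/2$, then $\mathrm{FWER}\to\gamma$ for every $\alpha$.*

*(ii) If all null hypotheses are true, then $\liminf\mathrm{FWER}\ge c_*$, where $c_*>0$ does not depend on $\alpha$.*

The dimension enters through a comparison of two scales. The best value of a linear function over $m$ points in the cube leads the second best by order $m^{-1/d}$. Noise alone can produce $1-\hat k$ of order $m^{-1/2}$, which is smaller when $d\ge3$. Neither theorem conflicts with Theorem 1 of Zhou et al. (2021), in which $k$ is fixed.

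## 4 Asymptotic power

Suppose now that $F_1(t)=t^{k_0}$. The oracle of Zhou et al. (2021) maximizes $\sum_iq_it_i^{k_0}$ subject to $\sum_i(1-q_i)t_i\le\alpha$. Its cutoffs are proportional to $\{q_i/(1-q_i)\}^{1/(1-k_0)}$. Under Assumptions 1 and 2, the law of large numbers shows that its FWER tends to $1-e^{-\alpha}$ and that the maximum is $\{1+o_{\mathbb P}(1)\}S_m^*$, where
$$
S_m^*=\alpha^{k_0}m^{1-k_0}\rho_m\exp\Big\{\frac{s}{2(1-k_0)}\Big\}.
$$

**Assumption 4.** We have $F_1(t)=t^{k_0}$ and $S_m^*\to\infty$.

We say that a procedure *matches the oracle* if $\limsup\mathrm{FWER}\le1-e^{-\alpha}$ and $S/S_m^*\ge1-o_{\mathbb P}(1)$. Put $\vartheta_0=\theta_0/(1-k_0)$ and $\omega_i=b_ie^{\vartheta_0^\top x_i}/\sum_jb_je^{\vartheta_0^\top x_j}$.

**Proposition 3.** *Under Assumptions 1, 2 and 4, every censored procedure satisfies*
$$
S/S_m^*=\{1+o_{\mathbb P}(1)\}A+o_{\mathbb P}(1),\qquad A=\sum_{i=1}^m\omega_i^{1-k_0}(a_i/\alpha)^{k_0}.
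$$

**Theorem 3.** *Under Assumptions 1–4, the joint-fit procedure satisfies*
$$
\frac{S}{S_m^*}=\exp\Big\{-\frac{s\,k_0(\hat k-k_0)^2}{2(1-k_0)(1-\hat k)^2}\Big\}+o_{\mathbb P}(1). \tag{6}
$$
*It matches the oracle if and only if $m\rho_m^4\to\infty$. If $m\rho_m^4\log m\to0$, then*
$$
\mathbb P(S=0)\to1/2,\qquad \mathbb P(S=0,\,V\ge1)\to\gamma/2 .
$$

In the last case the unweighted Bonferroni method still makes of order $S_m^*\to\infty$ true discoveries. The next theorem shows that the threshold $m^{-1/4}$ is a limitation of censoring at one level.

**Theorem 4.** *Suppose Assumptions 1–4 hold.*

*(i) Let $k_1\in(\underline k,k_0)$ and $\rho_m'=\rho_m\Delta(k_0)/\Delta(k_1)$. If $m\rho_m^4=O(1)$, no one-bit procedure matches the oracle at both $(\rho_m,\theta_0,k_0)$ and $(\rho_m',\theta_0,k_1)$, even if it is given $\theta_0$.*

*(ii) Algorithm 1 matches the oracle. Moreover, its FWER tends to $1-e^{-\alpha}$ for any sequence $0\le\rho_m\le m^{-\delta}$, and this does not require Assumption 4.*

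Part (i) also applies to cross-weighted and leave-one-out cutoffs, as long as they are computed from $\{(x_i,b_i)\}$. Those devices can secure the level, but they cannot supply the missing information about $k$.

## 5 Discussions

Our theorems concern the maximizer of (2), which is the estimator that the EM algorithm of Zhou et al. (2021) is designed to compute. The likelihood is very flat in $k$ below the transition, so an EM run that is stopped early may stay near its initial value. We therefore draw no conclusion about their reported data analysis. The results are asymptotic, and we have not assessed the accuracy of (5) at finite $m$ by simulation.

Two extensions seem worthwhile. The first is to find the transition for other covariate distributions, since Theorem 2 suggests that it depends on the spacing of the extreme covariates. The second is to allow linkage disequilibrium, which changes both the information about $k$ and the joint law of the leading p-values.

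# Supplementary Material

Section S1 contains a consistency lemma, and Section S2 proves Propositions 1–3. Section S3 studies the weights on the two sides of the freezing point. Sections S4 and S5 prove the theorems.

## S1 Intermediate results for Proposition 2

The denominator of $g$ lies between $1$ and $e^{\theta^\top x}$. Hence, on $\mathcal K=[0,1]\times\Theta$, the function $g(x;\cdot)$ is positive, and it and its derivatives of order at most three are bounded by $ce^{c\|x\|}$. Under Assumption 1 with $\rho_m\le m^{-\delta}$, a union bound shows that with high probability
$$
\max_i\|x_i\|\le L+1,\qquad \max_iq_i\le m^{-\delta}e^{cL}. \tag{S1}
$$

Let $\mu_i=\mathbb P(b_i=1\mid x_i)$ and $\xi_i=b_i/\mu_i-y_i/(1-\mu_i)$. All true and fitted success probabilities lie in $[\gamma,\gamma^{\underline k}]$, so $|\xi_i|\le c$. Also $\mathbb E(\xi_i\mid x_i)=0$.

We use a standard maximal inequality. For a class of functions that is Lipschitz in a bounded finite-dimensional parameter, the expected supremum of the empirical process is bounded in terms of the $L^2$ norms of the envelope and of the Lipschitz constant (van der Vaart, 1998, Example 19.7 and Corollary 19.35). If $f$ is $g$ or one of its derivatives of order at most two, this gives
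$$
\mathbb E\sup_{\eta\in\mathcal K}\Big|m^{-1/2}\sum_i\xi_if(x_i;\eta)\Big|\le c. \tag{S2}
$$

**Lemma S1.** *Let $x_i$ be standard normal or uniform on the cube. Suppose that $\mu_i=\gamma+v_mg(x_i;\eta_m)$, with $v_m>0$, belongs to the fitted family. Suppose also that $\eta_m\to\eta_0=(\rho_0,\theta_0)$, with $\rho_0<1$ and $\theta_0\neq0$. Put $\hat u=\Delta(\hat k)\hat\rho/v_m$. For every $\zeta>0$ there is an $M$ such that $\liminf m^{1/2}v_m\ge M$ implies*
$$
\limsup\mathbb P(|\hat u-1|+\|\hat\eta-\eta_0\|>\zeta)\le\zeta .
$$

*Proof.* The Bernoulli log-likelihood has second derivative at most $-1$ in the success probability. Write $h_i=\hat ug(x_i;\hat\eta)-g(x_i;\eta_m)$. Comparing the maximizer with the truth gives
$$
0\le v_m\sum_i\xi_ih_i-\tfrac12v_m^2\sum_ih_i^2 .
$$
If $W_m$ is the supremum in (S2) for $f=g$, it follows that
$$
\frac{m^{-1}\sum_ih_i^2}{(1+\hat u)^2}\le\frac{2W_m}{m^{1/2}v_m}. \tag{S3}
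$$
By the uniform law of large numbers for the products $g(x;\eta)g(x;\eta')$, the left side equals $R(\hat u,\hat\eta)+o_{\mathbb P}(1)$, where
$$
R(u,\eta)=\mathbb E\big[\{ug(x;\eta)-g(x;\eta_0)\}^2\big]/(1+u)^2 .
$$
This function is continuous on the compact set $[0,\infty]\times\mathcal K$, and positive at $u=0$ and $u=\infty$. If it vanishes at $(u,\eta)$, then taking reciprocals gives
$$
\rho+(1-\rho)e^{-\theta^\top x}=u\rho_0+u(1-\rho_0)e^{-\theta_0^\top x}
$$
on an open set. Linear independence of exponentials yields $\theta=\theta_0$, $\rho=u\rho_0$ and $1-\rho=u(1-\rho_0)$. Thus $(u,\eta)=(1,\eta_0)$, and $R$ is bounded away from zero outside any neighborhood of this point. The lemma follows from (S2), (S3) and Markov's inequality. ∎

## S2 Proofs of Propositions 1–3

*Proof of Proposition 1.* For any nonnegative numbers $w_i$, the function $f(u)=1-\prod_i(1-uw_i)_+$ is nondecreasing and concave on $[0,\infty)$. This is because a product of nonnegative, nonincreasing convex functions is convex. Since $f(0)=0$ and $f\le1$,
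$$
0\le f(1)-f(u)\le1-u\qquad(0\le u\le1). \tag{S4}
$$
Given $\mathcal F$, the pairs $(H_i,p_i)$ are independent. A hypothesis with $b_i=1$ is null with probability $1-q_iF_1(\gamma)/\mu_i\ge1-q_i/\gamma$, and its p-value is then uniform on $[0,\gamma]$. The conditional probability of a false rejection at $i$ therefore lies between $(1-q_i/\gamma)_+a_i$ and $a_i$. Now apply (S4) with $w_i=a_i$. ∎

*Proof of Proposition 2.* The proof has four steps.

(i) *Reparametrization.* Put $v_m=\Delta(k_0)\rho_m$ and $n=mv_m^2/\{\gamma(1-\gamma)\}$, so that $n\ge cm^{2\delta}$. Let $u=\Delta(k)\rho/v_m$, $\phi=(u,\theta,\rho)$ and $G(x;\phi)=ug(x;\rho,\theta)$. The fitted success probability is $\gamma+v_mG(x;\phi)$. The parameter set is convex, and is given by
$$
(\rho,\theta)\in\mathcal B,\qquad u\ge0,\qquad \rho\ge v_mu/\Delta(\underline k). \tag{S5}
$$
The last constraint is an equality exactly when $k=\underline k$. The true value $\phi_m=(1,\theta_0,\rho_m)$ tends to $\phi_0=(1,\theta_0,0)$, and Lemma S1 gives $\hat\phi\to\phi_0$ in probability. With high probability, therefore, $\hat k<1$, $\hat\rho\ge c\rho_m$, and only the last constraint in (S5) can be active.

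(ii) *Quadratic expansion.* We have
$$
\nabla G(x;\phi_0)=\big(e^{\theta_0^\top x},\ xe^{\theta_0^\top x},\ e^{\theta_0^\top x}-e^{2\theta_0^\top x}\big).
$$
These functions are linearly independent, so $\Sigma=\mathbb E\{\nabla G(x;\phi_0)\nabla G(x;\phi_0)^\top\}$ is positive definite.

Let $\xi_i(\phi)$ be $\xi_i$ with the fitted probability in place of $\mu_i$. Then
$$
-\nabla^2\ell(\phi)=v_m^2\sum_i\xi_i(\phi)^2\nabla G(x_i;\phi)\nabla G(x_i;\phi)^\top-v_m\sum_i\xi_i(\phi)\nabla^2G(x_i;\phi).
$$
For feasible $\phi$ with $u\le2$, we have $|\xi_i(\phi)-\xi_i|\le cv_m\|\phi-\phi_m\|e^{c\|x_i\|}$. Also $\mathbb E(\xi_i^2\mid x_i)$ is bounded and tends to $1/\{\gamma(1-\gamma)\}$. Hence, uniformly on the segment from $\phi_m$ to $\hat\phi$, the first term is $n\{\Sigma+o_{\mathbb P}(1)\}$. By (S2), the second is
$$
O_{\mathbb P}(n^{1/2})+O_{\mathbb P}(n\|\hat\phi-\phi_m\|)=o_{\mathbb P}(n).
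$$
The central limit theorem gives $U_m:=n^{-1/2}\nabla\ell(\phi_m)\to N(0,\Sigma)$ in distribution. With $\hat h=n^{1/2}(\hat\phi-\phi_m)$,
$$
0\le\ell(\hat\phi)-\ell(\phi_m)=U_m^\top\hat h-\tfrac12\hat h^\top\{\Sigma+o_{\mathbb P}(1)\}\hat h .
$$
Thus $\hat h=O_{\mathbb P}(1)$, which proves the rate for $\hat\theta$.

It also gives $\hat\rho=O_{\mathbb P}(m^{-\delta})$. By (S1), with high probability all fitted odds lie between $m^{-1/2+\delta/2}$ and $m^{-\delta/2}$. The safeguards are therefore inactive with high probability.

(iii) *The boundary.* Let $e_\rho$ be the last coordinate vector, and put $J=(e_\rho^\top\Sigma^{-1}e_\rho)^{-1}$. The gradient of the last constraint in (S5) is $e_\rho+o(1)$. The Karush–Kuhn–Tucker conditions give
$$
U_m-\Sigma\hat h+o_{\mathbb P}(1)=-\sigma\{e_\rho+o(1)\},
$$
where $\sigma\ge0$, and $\sigma=0$ unless $\hat k=\underline k$. Hence $\sigma=O_{\mathbb P}(1)$ and $\hat h=\Sigma^{-1}(U_m+\sigma e_\rho)+o_{\mathbb P}(1)$.

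Define $Z_m=J^{1/2}e_\rho^\top\Sigma^{-1}U_m$, which is asymptotically standard normal. Since $\Delta(k_0)/\Delta(\hat k)=\hat\rho/(\hat u\rho_m)$ and $\rho_m\to0$,
$$
(nJ)^{1/2}\rho_m\Big\{\frac{\Delta(k_0)}{\Delta(\hat k)}-1\Big\}
=(nJ)^{1/2}\,\frac{\hat\rho-\rho_m-\rho_m(\hat u-1)}{\hat u}
=Z_m+o_{\mathbb P}(1)+\sigma J^{-1/2}.
$$
If $\hat k>\underline k$, then $\sigma=0$ and $\Delta(k_0)/\Delta(\hat k)>\Delta(k_0)/\Delta(\underline k)$. If $\hat k=\underline k$, the two ratios are equal and $\sigma\ge0$. In both cases (4) holds with $I_m=nJ\rho_m^2$.

(iv) *The constant.* By the Schur complement formula, $J$ is the squared distance in $L^2\{N(0,I_d)\}$ from $e^{2\theta_0^\top x}$ to the span of $e^{\theta_0^\top x}$ and the coordinates of $xe^{\theta_0^\top x}$. Shifting the normal mean by $2\theta_0$ gives
$$
J=\min_{a,w}\mathbb E\{e^{2\theta_0^\top x}(e^{\theta_0^\top x}-a-w^\top x)^2\}
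=e^{6s}\min_{a,w}\mathbb E\{(e^{\theta_0^\top x}-a-w^\top x)^2\}.
$$
The last minimum is $e^{2s}-e^s-se^s$. Thus $J=e^{7s}(e^s-1-s)$. ∎

*Proof of Proposition 3.* Given $\mathcal F$, the count $S$ is a sum of independent indicators with mean $\bar S=\sum_iq_i(\gamma a_i)^{k_0}/\mu_i$. By (S1), uniformly in $i$,
$$
q_i/\mu_i=\{1+o_{\mathbb P}(1)\}\rho_me^{\theta_0^\top x_i}/\gamma .
$$
Let $W=\sum_jb_je^{\vartheta_0^\top x_j}$. Then $W=\{1+o_{\mathbb P}(1)\}\gamma me^{\|\vartheta_0\|^2/2}$ and $b_ie^{\theta_0^\top x_i}=(W\omega_i)^{1-k_0}$. Substitution gives $\bar S=\{1+o_{\mathbb P}(1)\}S_m^*A$.

The conditional Chebyshev inequality gives $S-\bar S=O_{\mathbb P}(\bar S^{1/2})$. Finally, $\bar S^{1/2}/S_m^*\le(1+\bar S/S_m^*)/(S_m^*)^{1/2}$ and $S_m^*\to\infty$. ∎

## S3 Other intermediate results

**Lemma S2.** *Suppose Assumption 1 holds and $0\le\rho_m\le m^{-\delta}$. Let $w_i(\vartheta)=e^{\vartheta^\top x_i}/\sum_je^{\vartheta^\top x_j}$ and fix $r>1$. In probability, uniformly over $\|\vartheta\|\le L/r$,*
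$$
\max_iw_i(\vartheta)\to0,\qquad\sum_ib_iw_i(\vartheta)\to\gamma .
$$
*In the same sense, the cutoffs $t_i(\vartheta)$ satisfy $\max_ia_i\to0$, $\sum_ia_i\to\alpha$ and $Q\to e^{-\alpha}$.*

*Proof.* Cover the ball $\|\vartheta\|\le L/r$ by $O(L^d)$ unit cubes that meet it. A cube containing a point of norm $aL$, with $a\le1/r$, contains in expectation at least $m^{1-a^2}e^{-cL}$ of the $x_i$. By Chebyshev's inequality and a union bound, with high probability every cube contains at least half its expected number.

Let $\|\vartheta\|=aL$. Every $x_j$ in the cube containing $\vartheta$ has $\vartheta^\top x_j\ge a^2L^2-cL$, so $\sum_je^{\vartheta^\top x_j}\ge m^{1+a^2}e^{-cL}$. By (S1), each term of the sum is at most $m^{2a}e^{L}$. Therefore, with high probability and for all $\vartheta$ in the ball,
$$
\max_iw_i(\vartheta)\le m^{-(1-1/r)^2}e^{cL}.
$$

Given the covariates, $\sum_ib_iw_i(\vartheta)$ has mean within $\max_iq_i$ of $\gamma$ and variance at most $\max_iw_i(\vartheta)$. On the event (S1) it is $2(L+1)$-Lipschitz in $\vartheta$. Chebyshev's inequality on an $L^{-2}$-net with $O(L^{3d})$ points proves the second limit. It follows that $t_i(\vartheta)=\{1+o_{\mathbb P}(1)\}\alpha w_i(\vartheta)$ uniformly, which gives the remaining claims. ∎

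Let $\chi_i=\theta_0^\top x_i/\|\theta_0\|$, and relabel the hypotheses so that $\chi_1>\chi_2>\cdots$. Define $z_m$ by $m\{1-\Phi(z_m)\}=1$, and put $T_{m,j}=e^{-L(\chi_j-z_m)}$. Let $T_1<T_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Let $Y_j$ be Bernoulli$(1-\gamma)$ variables and $Z$ a standard normal variable, all independent of each other and of the process.

**Lemma S3.** *Suppose Assumptions 1 and 2 hold.*

*(i) For fixed $N$, $\{Z_m,(T_{m,j},y_j)_{j\le N}\}$ converges in distribution to $\{Z,(T_j,Y_j)_{j\le N}\}$.*

*(ii) For $r>1$ and $\zeta>0$, $\lim_N\limsup_m\mathbb P(\sum_{j>N}T_{m,j}^{-r}>\zeta)=0$.*

*Proof.* Mills' ratio gives $z_m\le L$, $z_m\sim L$, $m\varphi(z_m)\sim L$ and $m\{1-\Phi(z_m+t/L)\}\to e^{-t}$. The Poisson limit theorem then gives the convergence of $(T_{m,j})_{j\le N}$.

Now condition on the covariates. The variable $Z_m$ is a sum of independent centered terms, the $i$th of which is bounded by $cm^{-1/2}e^{c\|x_i\|}$. Its conditional variance tends to one in probability. By (S1), deleting the first $N$ terms changes it by $o_{\mathbb P}(1)$. The remaining sum is conditionally independent of $y_1,\dots,y_N$, and its conditional law tends in probability to $N(0,1)$ by Lindeberg's theorem. Since $\max_i|\mu_i-\gamma|\to0$ in probability, (i) follows.

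For $t\ge0$ we have $\varphi(z_m-t/L)\le\varphi(z_m)e^t$. Hence, for $M\ge1$,
$$
\mathbb E\sum_jT_{m,j}^{-r}\,\mathbb I(T_{m,j}>M)\le\frac{m\varphi(z_m)}{L}\int_{\log M}^\infty e^{-(r-1)t}dt\le cM^{1-r}.
$$
By (i), $\lim_N\limsup_m\mathbb P(T_{m,N}\le M)=0$. Markov's inequality, followed by $M\to\infty$, proves (ii). ∎

Put $\lambda=\alpha(1-\gamma)/\gamma$. For $N\le\infty$ and $0<\nu<1$, define
$$
Q_N(\nu,T,Y)=\prod_{j\le N:\,Y_j=0}\Big(1-\frac{\lambda T_j^{-1/\nu}}{\sum_{l\le N}Y_lT_l^{-1/\nu}}\Big)_+ ,
$$
with value zero if the denominator vanishes. Set $Q_N(0,T,Y)=Y_1$.

For finite $N$, this function is continuous in $(\nu,T)$ on $[0,1)\times\{0<T_1<\dots<T_N\}$. Indeed, as $\nu\to0$, the factors before the first index with $Y_l=1$ tend to zero, and the later factors tend to one.

**Lemma S4.** *For $0\le\nu<1$, $\mathbb E\,Q_\infty(\nu,T,Y)=1-\Psi_\alpha(\nu)$.*

*Proof.* The case $\nu=0$ is immediate, so let $\nu>0$. The points with $Y_j=0$ form a Poisson process of rate $\gamma$, independent of $W=\sum_lY_lT_l^{-1/\nu}$. Thus
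$$
\mathbb E(Q_\infty\mid W)=\exp\Big\{-\gamma\int_0^\infty\Big(1\wedge\frac{\lambda t^{-1/\nu}}{W}\Big)dt\Big\}
=\exp\Big(-\frac{\gamma\lambda^\nu}{1-\nu}W^{-\nu}\Big).
$$
Campbell's formula gives $\mathbb Ee^{-uW}=\exp\{-(1-\gamma)\Gamma(1-\nu)u^\nu\}$. A positive variable $X$ with $\mathbb Ee^{-uX}=e^{-u^\nu}$ satisfies $\mathbb Ee^{-zX^{-\nu}}=E_\nu(-z)$ for $z\ge0$ (Feller, 1971, Section XIII.8). Hence $\mathbb EQ_\infty=E_\nu(-z)$, where
$$
z=\frac{\gamma\lambda^\nu}{(1-\nu)(1-\gamma)\Gamma(1-\nu)}=\frac{\alpha^\nu}{\Gamma(2-\nu)}\Big(\frac\gamma{1-\gamma}\Big)^{1-\nu}.\qquad ∎
$$

## S4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* By Proposition 1 and (S1), $\mathrm{FWER}=1-\mathbb EQ+o(1)$. By Proposition 2, we may take the cutoffs to be $t_i(\hat\vartheta)$.

(i) *The limit of $\hat\nu$.* Recall that $\hat\nu=L(1-\hat k)/\|\hat\theta\|$. Let $\nu(z)=\kappa/z$ for $z>0$, and $\nu(z)=\infty$ otherwise.

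Suppose $\kappa=\infty$. From (4) and $\Delta(k)\le(1-k)\log(1/\gamma)$ we get $1/\hat\nu=O_{\mathbb P}(L^{-1}+\kappa_m^{-1})=o_{\mathbb P}(1)$.

Suppose $\kappa<\infty$, so that $I_m\to0$, and fix $\zeta>0$. On $\{Z_m<-\zeta\}$, (4) gives $\hat k=\underline k$ with high probability, so $\hat\nu\to\infty$. On $\{Z_m>\zeta\}$, it gives
$$
\Delta(\hat k)=\{1+o_{\mathbb P}(1)\}\Delta(k_0)\sqrt{I_m}/Z_m .
$$
As $\Delta(k)\sim\gamma\log(1/\gamma)(1-k)$ when $k\to1$, on this event $\hat\nu=\{1+o_{\mathbb P}(1)\}\kappa_m/Z_m$.

In all cases, $\hat\nu\to\nu(Z)$ in distribution on $[0,\infty]$, jointly with the convergence in Lemma S3(i). The limit has no atom in $(0,\infty)$.

(ii) *Spread weights.* Fix $r>1$. Lemma S2 gives
$$
\mathbb E\{Q\,\mathbb I(\hat\nu\ge r)\}\to e^{-\alpha}\,\mathbb P\{\nu(Z)\ge r\}. \tag{S6}
$$

(iii) *Frozen weights.* Let $\hat\chi_j=\hat\theta^\top x_j/\|\hat\theta\|$ and $\hat T_j=e^{-L(\hat\chi_j-z_m)}$. Then $e^{\hat\vartheta^\top x_j}$ is proportional to $\hat T_j^{-1/\hat\nu}$, so $Q=Q_m(\hat\nu,\hat T,y)$ when $\hat\nu<1$. By Proposition 2 and (S1), $\max_j|\hat\chi_j-\chi_j|=O_{\mathbb P}(Lm^{-\delta})$. Hence
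$$
\max_j|\hat T_j/T_{m,j}-1|=o_{\mathbb P}(1).
$$

Let $j_*$ be the first index with $y_j=1$. Both $j_*$ and $T_{m,j_*}$ are $O_{\mathbb P}(1)$. By Lemma S3(ii),
$$
R_N:=\sum_{j>N}(\hat T_{j_*}/\hat T_j)^r
$$
tends to zero in probability as $m\to\infty$ and then $N\to\infty$.

Consider the event $\{\hat\nu\le1/r,\ j_*\le N,\ R_N\le1\}$. There the total weight of the indices $j>N$ is at most $R_N$ times the weight of $j_*$. Removing these indices from the denominator multiplies it by a factor in $[1-R_N,1]$. Using (S4) for this change, we obtain
$$
\sum_{j>N}a_j\le\lambda R_N,\qquad|Q-Q_N(\hat\nu,\hat T,y)|\le(1+\lambda)R_N. \tag{S7}
$$
For fixed $N$, the continuous mapping theorem applies to $Q_N(\hat\nu,\hat T,y)\mathbb I(\hat\nu\le1/r)$. For the limiting process, the same truncation bound shows that $Q_N\to Q_\infty$ almost surely. Since $Z$ is independent of $(T,Y)$, Lemma S4 yields
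$$
\mathbb E\{Q\,\mathbb I(\hat\nu\le1/r)\}\to\mathbb E\big([1-\Psi_\alpha\{\nu(Z)\}]\,\mathbb I\{\nu(Z)\le1/r\}\big). \tag{S8}
$$

(iv) *Conclusion.* The limiting probability of $\{1/r<\hat\nu<r\}$ tends to zero as $r\downarrow1$. Adding (S6) and (S8) therefore proves (5).

For each $\nu\in[0,1)$, the definition of $\Psi_\alpha$ shows that $\Psi_\alpha(\nu)/\alpha\to\infty$ as $\alpha\to0$. By Fatou's lemma, if $\kappa<\infty$ then the limit (5) exceeds $\alpha$ for all small $\alpha$. If $m\rho_m^4\log m\not\to\infty$, then $\kappa_m$, which does not involve $\alpha$, has a finite limit along a subsequence. This proves the last assertion. ∎

*Proof of Theorem 2.* Fix $a\in(1/d,1/2)$. Consider the model $q_i=r_mq(x_i;\eta_*)$ with $Mm^{-1/2}\le r_m\le m^{-a}$. Its censored data follow the fitted family with $\eta=\eta_*$ and $\Delta(k)=r_m\Delta(k_0)$. Lemma S1 applies with $v_m=r_m\Delta(k_0)\rho_*$.

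Let $x_*$ be the vertex of the cube that maximizes $\theta_*^\top x$, and put
$$
C_i=\theta_*^\top(x_*-x_i)=\sum_{l=1}^d|\theta_{*l}|\,|x_{*l}-x_{il}|.
$$
Let $C_{(1)}<C_{(2)}$ be the two smallest values, and let $i_*$ be the index of the smallest. For small $t$, $\mathbb P(C_i\le t)=ct^d$. So $m^{1/d}(C_{(1)},C_{(2)})$ converges in distribution to a positive multiple of $(T_1^{1/d},T_2^{1/d})$.

Let $\mathcal G_m$ be the event that $\hat k<1$, the safeguards are inactive, and
$$
\hat\vartheta^\top(x_{i_*}-x_j)\ge3\log m\quad\text{for all }j\ne i_* .
$$
This event depends only on $\{(x_i,b_i)\}$, and not on $\alpha$. We claim that $\liminf_m\mathbb P(\mathcal G_m)$ is as close to one as we wish when $M$ is large.

Suppose $|\hat u-1|+\|\hat\eta-\eta_*\|\le\zeta$ for a small $\zeta$. Since $\Delta(k)\ge\gamma\log(1/\gamma)(1-k)$, we have $0<1-\hat k\le cm^{-a}$. By the strict inequalities assumed at $\eta_*$, the safeguards are inactive for large $m$, unless every $y_j$ is zero. Moreover $|\hat\theta^\top(x_*-x_j)-C_j|\le c\zeta C_j$. Hence, for $j\ne i_*$,
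$$
\hat\theta^\top(x_{i_*}-x_j)\ge(1-c\zeta)C_{(2)}-(1+c\zeta)C_{(1)} .
$$
The right side exceeds $\zeta m^{-1/d}$ with a probability that tends to one as $m\to\infty$ and then $\zeta\to0$. Dividing by $1-\hat k$ then gives at least $c\zeta m^{a-1/d}$, which exceeds $3\log m$ for large $m$. Choosing $\zeta$ first, and then $M$ by Lemma S1, proves the claim.

On $\mathcal G_m\cap\{b_{i_*}=1\}$, (3) gives $\hat t_{i_*}\ge\alpha(1-\gamma)m^2$. For large $m$, hypothesis $i_*$ is then rejected and $Q=0$. On $\mathcal G_m\cap\{b_{i_*}=0\}$, we have $\sum_ja_j\le\lambda m^{-2}$, so $Q\to1$. As $i_*$ depends only on the covariates, $\mathbb P(b_{i_*}=1)\to\gamma$. For $r_m=m^{-a}$ the claim gives $\mathbb P(\mathcal G_m)\to1$, and (i) follows from Proposition 1.

For (ii), take $r_m=Mm^{-1/2}$. Choose $M$ so that $\mathcal E_m=\mathcal G_m\cap\{b_{i_*}=1\}$ has probability at least $\gamma/2$ for large $m$. Let $\Lambda$ be the likelihood ratio of $\{(x_i,b_i)\}$ under this model with respect to the complete null $\mathbb P_0$. Then
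$$
\mathbb E_0\Lambda^2=\Big[1+\frac{\mathbb E\{(\mu_1-\gamma)^2\}}{\gamma(1-\gamma)}\Big]^m\le e^{cM^2}.
$$
The Cauchy–Schwarz inequality gives $\mathbb P_0(\mathcal E_m)\ge\gamma^2e^{-cM^2}/4=:c_*$. Under $\mathbb P_0$, the event $\mathcal E_m$ implies a false rejection for all large $m$. ∎

## S5 Proofs of Theorems 3 and 4

We use Hölder's inequality in the form
$$
\sum_{i\in\mathcal I}\omega_i^{1-k_0}(a_i/\alpha)^{k_0}\le\Big(\sum_{i\in\mathcal I}\omega_i\Big)^{1-k_0}\Big(\sum_{i\in\mathcal I}a_i/\alpha\Big)^{k_0} \tag{S9}
$$
for any index set $\mathcal I$. By (S1) and the law of large numbers, for each fixed $M$,
$$
\max_i\omega_i\to0,\qquad\sum_{i:\chi_i>M}\omega_i\to\Phi(\|\vartheta_0\|-M)\qquad\text{in probability.} \tag{S10}
$$

*Proof of Theorem 3.* By Proposition 3, it suffices to prove (6) with $A$ in place of $S/S_m^*$. Passing to subsequences, we may assume that $\kappa_m$ converges. As in the proof of Theorem 1, the event $\{1/r<\hat\nu<r\}$ is negligible as $r\downarrow1$. For a large constant $K$, three cases remain.

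(a) Suppose $\|\hat\vartheta\|\le K$. By Lemma S2 and the uniform law of large numbers, uniformly in $i$,
$$
a_i/\alpha=\{1+o_{\mathbb P}(1)\}\,b_i\,e^{\hat\vartheta^\top x_i-\|\hat\vartheta\|^2/2}/(\gamma m).
$$
The same formula holds for $\omega_i$ with $\vartheta_0$ in place of $\hat\vartheta$. A second application of these two results gives
$$
A=\exp\{-k_0(1-k_0)\|\hat\vartheta-\vartheta_0\|^2/2\}+o_{\mathbb P}(1).
$$
Since $\hat\theta\to\theta_0\neq0$ in probability, this is the right side of (6).

(b) Suppose $K<\|\hat\vartheta\|\le L/r$, and fix $M$. With high probability, $\max_j|\hat\chi_j-\chi_j|\le1$, and at least $c_Mm$ indices have $y_j=1$ and $\chi_j>M+3$, for some $c_M>0$. Then $\sum_{i:\chi_i\le M}a_i\le\lambda e^{-K}/c_M$. Lemma S2 gives $\sum_ia_i=\alpha+o_{\mathbb P}(1)$. By (S9) and (S10),
$$
A\le\{\lambda e^{-K}/(\alpha c_M)\}^{k_0}+\Phi(\|\vartheta_0\|-M)^{1-k_0}+o_{\mathbb P}(1).
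$$
This is small if we take $M$ large and then $K$ large.

(c) Suppose $\hat\nu\le1/r$. On the event where (S7) holds, (S9) gives
$$
A\le\alpha^{-k_0}\{N\max_i\omega_i^{1-k_0}+(\lambda R_N)^{k_0}\}.
$$
Letting $m\to\infty$ and then $N\to\infty$ shows that $A=o_{\mathbb P}(1)$.

In cases (b) and (c) we have $1-\hat k\le c/K$, so the exponential in (6) is also small for large $K$. This proves (6).

If $m\rho_m^4\to\infty$, then $\hat k\to k_0$ in probability by (4). The procedure then matches the oracle by (6) and Theorem 1. Otherwise $I_m$ is bounded along a subsequence. Along it, (4) keeps $\hat k$ away from $k_0$ on $\{Z_m>1\}$, with high probability, and (6) shows that the oracle is not matched.

Finally, let $\kappa=0$. The statements that follow hold outside events of vanishing probability. On $\{Z_m<0\}$ we have $\hat k=\underline k$, so $S>0$ by (6).

On $\{Z_m>0\}$ we have $\hat\nu\to0$. No false null has $\chi_i>(1-\delta/4)L$, because on the event (S1) the expected number of these is at most $m^{1-\delta-(1-\delta/4)^2}e^{cL}\to0$. Also $\chi_{j_*}/L\to1$. Every false null therefore has
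$$
\hat t_i\le\exp(-\|\hat\vartheta\|\delta L/5)=m^{-2\delta/(5\hat\nu)}.
$$
A union bound gives $\min_ip_i>m^{-2/k_0}$, so $S=0$.

Thus $\{S=0\}$ and $\{Z_m>0\}$ differ by an event of vanishing probability. By Proposition 1 and Lemma S2, $\mathbb P(Z_m\le0,V\ge1)\to(1-e^{-\alpha})/2$. Subtracting this from the limit in Theorem 1 leaves $\gamma/2$. ∎

*Proof of Theorem 4.* (i) Suppose a one-bit procedure matches the oracle at the first parameter, and put $B=\sum_ia_i/\alpha$. Proposition 3 and (S9) give $B^{k_0}\ge A\ge1-o_{\mathbb P}(1)$. Since $Q\le e^{-\alpha B}$, Proposition 1 gives
$$
\limsup\mathbb E(1-e^{-\alpha B})\le1-e^{-\alpha}.
$$
Together these force $B\to1$ in probability.

Let $P_m=\sum_{i:\chi_i>0}a_i/\sum_ia_i$ and $P=\Phi\{\|\theta_0\|/(1-k_0)\}$. Apply (S9) to $\{i:\chi_i>0\}$ and to its complement, and use (S10). This gives
$$
1-o_{\mathbb P}(1)\le P^{1-k_0}P_m^{k_0}+(1-P)^{1-k_0}(1-P_m)^{k_0}.
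$$
The right side is continuous in $P_m$ and at most one, with equality only at $P_m=P$. Hence $P_m\to P$ in probability.

The second parameter also satisfies Assumptions 1, 2 and 4, with a smaller $\delta$. If the oracle is matched there too, the same statistic $P_m$ tends to $\Phi\{\|\theta_0\|/(1-k_1)\}\ne P$ under the second law $\mathbb P'$.

However, the two success probabilities in (1) differ by
$$
\Delta(k_0)\rho_m\,|g(x;\rho_m,\theta_0)-g(x;\rho_m',\theta_0)|\le c\rho_m^2e^{c\|x\|}.
$$
So the likelihood ratio of $\{(x_i,b_i)\}$ has second moment at most $e^{cm\rho_m^4}=O(1)$. By the Cauchy–Schwarz inequality, events determined by these data that are negligible under $\mathbb P$ are negligible under $\mathbb P'$. This contradicts the two different limits of $P_m$.

(ii) Algorithm 1 is a censored procedure, and $\|\hat\theta\|/(1-\tilde k)\le c(\log m)^{1/3}=o(L)$. Proposition 1 and Lemma S2 give $\mathrm{FWER}\to1-e^{-\alpha}$ for any $0\le\rho_m\le m^{-\delta}$.

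Under Assumptions 2 and 4, $D(u)$ has mean $(u^{k_0}-u)\mathbb Eq_i$ and standard deviation at most $m^{-1/2}$. Here $\mathbb Eq_i\sim\rho_me^{s/2}$, which is of larger order than $m^{-1/2}$. Hence
$$
D(\gamma)/D(\gamma^{1/2})\to\gamma^{k_0/2}+\gamma^{1/2}
$$
in probability, and so $\tilde k\to k_0$. With Proposition 2 this gives $\hat\theta/(1-\tilde k)\to\vartheta_0$ in probability. The calculation in case (a) above shows that $A\to1$, and Proposition 3 completes the proof. ∎
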